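\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Spectrum-sensitive quantum-inspired algorithms\\ for solving linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster classical algorithm for linear systems in the sampling and query model. Let $A\x=\bb$ be consistent, and let $\sigma_1\ge\dots\ge\sigma_k$ be the nonzero singular values of $A$. The algorithm builds a data structure for a vector $\x$ with $\|\x-A^+\bb\|\le\epsilon\|A^+\bb\|$ in time $\tO(\kappa_*^2+\Phi/\epsilon^2)$, where $\kappa_*=\sum_i\sigma_i/\sigma_k$ and $\Phi=\sum_{i+j>k}\sigma_i^2/\sigma_j^2$. An entry of $\x$ then costs $\tO(k)$ and a sample costs $\tO(\kappa_F^2)$, where $\kappa_F=\|A\|_F/\sigma_k$. The best earlier construction time is $\tO(\kappa_F^4\kappa^2/\epsilon^2)$ with $\kappa=\sigma_1/\sigma_k$ [Shao and Montanaro, arXiv:2103.10309; Chen et al., arXiv:2508.13108]. We always have $\Phi\le\kappa_*^2\le k\kappa_F^2\le\kappa_F^4$. Also $\Phi\le\|A\|_F^2\|A^+\|_F^2$, so the coefficient of $1/\epsilon^2$ is only quadratic in $\kappa_F$ when a few singular values dominate $A^+$. We show that each of the two terms is necessary on a family of inputs. In particular, the complexity at small constant precision is $\widetilde\Theta(k\kappa_F^2)$ as a function of the rank and $\kappa_F$.
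\end{abstract}

\section{Introduction}

Quantum linear solvers, beginning with \cite{HHL}, prepare a state proportional to $A^+\bb$ in time polylogarithmic in the dimension. If $A$ is held in QRAM, the cost is $\tO(\kappa_F)$ \cite{CGJ}. Tang \cite{Tang} showed that a classical algorithm can also avoid the dimension if it may sample from the input by squared magnitudes, as in \cite{FKV}. The advantage of the quantum solver in this model is therefore polynomial \cite{Chia}, and the question is how large the polynomial is.

For linear systems, Gily\'en, Song and Tang \cite{GST} obtained a sixth power of $\kappa_F$ by stochastic gradient descent. Chepurko et al.\ \cite{Chep} obtained $\tO(\kappa_F^4\kappa^2/\epsilon^4)$ by sampling a submatrix, and Bakshi and Tang \cite{BT} obtained $\tO(\kappa_F^4\,\mathrm{poly}(\kappa)/\epsilon^2)$ from a general singular value transformation. Shao and Montanaro \cite{SM} gave the bound $\tO(\kappa_F^4\kappa^2/\epsilon^2)$ for a variant of the Kaczmarz method. Chen et al.\ \cite{Chen} questioned some steps of that analysis and proved the same construction time for a modified iteration.\footnote{The preprint \cite{ZL} states the bound $\tO(\kappa_F^4/(\kappa\epsilon^2)+\kappa_F^2\kappa^3)$, with output $A^T\y$ for an $\tO(\kappa)$-sparse $\y$. No such $\y$ is accurate when $A$ is a large identity matrix and $\bb$ is the all-ones vector, so we leave this bound out of the comparison.}

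On the side of lower bounds, Mande and Shao \cite{MS} proved $\widetilde\Omega(\kappa_F^2)$. Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} recently proved $\widetilde\Omega(\kappa_F^4)$, using matrices whose singular values are all of the same order. For such matrices $\kappa_F^4$ has the order of the squared rank. This leaves open whether ill-conditioning must also be paid for with a fourth power. We show that it need not be.

\subsection{Main results}

Let $A$ have rank $k$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$. Define
\[
\kappa_*=\frac{\sigma_1+\dots+\sigma_k}{\sigma_k},\qquad
\Phi=\Phi(A)=\sum_{\substack{1\le i,j\le k\\ i+j>k}}\frac{\sigma_i^2}{\sigma_j^2}.
\]
In $\Phi$, the $i$-th largest singular value is compared only with the $i$ smallest ones. We have
\begin{equation}\label{eq:chain}
\max\{k^2/2,\ \kappa_F^2\}\le\Phi\le\kappa_*^2\le k\kappa_F^2\le\kappa_F^4,
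\qquad \Phi\le\|A\|_F^2\|A^+\|_F^2 .
\end{equation}
For the lower bounds on $\Phi$, pair the terms $(i,j)$ and $(j,i)$, or keep only $j=k$. Next, $\sigma_k^2\Phi\le\sum_i i\sigma_i^2\le\sum_{i'\le i}\sigma_{i'}\sigma_i\le\sigma_k^2\kappa_*^2$. The other inequalities are immediate.

Our main result, Theorem \ref{thm:main}, is compared with earlier work in Table \ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Reference & Construction & One entry & One sample\\\hline
\cite{GST} & $\kappa_F^6\kappa^2/\epsilon^4$ & $\kappa_F^2\kappa^2/\epsilon^2$ & $\kappa_F^6\kappa^6/\epsilon^4$\\
\cite{SM} & $\kappa_F^4\kappa^2/\epsilon^2$ & $\kappa_F^2$ & $\kappa_F^4\kappa^2$\\
\cite{Chen} & $\kappa_F^4\kappa^2/\epsilon^2$ & $\kappa_F^2$ & $\kappa_F^4\kappa^6$\\\hline
Theorem \ref{thm:main} & $\kappa_*^2+\Phi/\epsilon^2$ & $k$ & $\kappa_F^2$\\\hline
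\end{tabular}
\caption{Running times for consistent systems, up to polylogarithmic factors. Arithmetic is counted as well as access to the input.}
\label{tab}
\end{table}

\begin{itemize}
\item By (\ref{eq:chain}), the construction time is always $\tO(k\kappa_F^2/\epsilon^2)$. In terms of the rank and the condition number, the bound falls from $k^2\kappa^6/\epsilon^2$ to $k^2\kappa^2/\epsilon^2$. The quantum bound is $\sqrt k\,\kappa$, so the gap in $\kappa$ is at most quadratic.

\item The gain is larger when the spectrum is spread out. For equally spaced singular values $k,k-1,\dots,1$, the bound falls from $k^8/\epsilon^2$ to $k^4+k^3/\epsilon^2$, and here $\kappa_F^2=\Theta(k^3)$. More generally, $\Phi=O(\kappa_F^2)$ whenever $\|A^+\|_F=O(\|A^+\|)$. If $\sigma_i\propto i^{-p}$ with $p\ge1$, the whole construction takes $\tO(\kappa_F^2/\epsilon^2)$.

\item For positive definite $A$, \cite{SM} gives the sharper bound $\tO(\mathrm{Tr}(A)^2\|A^+\|^2\kappa/\epsilon^2)$, which is $\tO(\kappa_*^2\kappa/\epsilon^2)$. Theorem \ref{thm:main} improves this too, without assuming definiteness or symmetry. Theorem \ref{thm:ls} treats inconsistent systems.

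\item At small constant precision $\Omega(k\kappa_F^2)$ operations are necessary, however large $\kappa_F^2$ is compared with $k$ (Theorem \ref{thm:low1}). There are also inputs with $\Phi=\Theta(\kappa_*^2/k)$ that require $\Omega(\Phi/\epsilon^2)$ operations (Theorem \ref{thm:low2}). We do not claim optimality for every spectrum.
\end{itemize}

\subsection{Summary of the techniques}

As in \cite{Chep}, we solve a system defined by a sampled submatrix, and as in \cite{GST,SM} the output is $\x=A^T\y$ with $\y$ sparse. It is enough to take $\tO(k)$ rows and $\tO(k/\epsilon^2)$ columns, provided that they are chosen by leverage scores. The input lets us sample only by squared length. Converting one distribution into the other by rejection takes about $\kappa_F^2/\epsilon^2$ proposed columns, and we cannot afford to read them all.

We therefore read a proposed column in stages. The rows are arranged in a random binary tree. A column enters at a leaf and moves towards the root, and at each node it must pass a test that reads only the rows of that node. Siblings share a small fraction of their rows. The shared rows let us write a linear functional as a sum of functionals on the two children while cancelling the large singular directions that the division introduces. Each test is the minimum of two quadratic forms. One has small total mass when few singular values are small, and the other has small total mass when the node has few rows. Taking the minimum produces $\Phi$. The probability that a column reaches the root is proportional to a minimum cut in the tree, which we bound from below by its leverage score. This sampler and its analysis are the main new ingredients.

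Several known ideas surround it. Rejection sampling from a combination of rows is due to Tang \cite{Tang}, and sampling in stages appears in other settings in \cite{CF,BGL}. We use ridge leverage scores \cite{AM,CMM}, their estimation by random projection \cite{SS}, a decreasing ridge parameter \cite{KLMMS}, and repeated halving of the rows \cite{Koutis,CLMMPS}. Stored matrices are handled by the solver of Derezi\'nski and Sidford \cite{DS}.

{\bf Notation.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $X^+$ for the pseudoinverse. Row $i$ and column $j$ of $X$ are $X_{i*}$ and $X_{*j}$. For a set $I$ of rows, $X_I$ is the corresponding submatrix and $X_{I,j}$ is its $j$-th column. We put $\x_*=A^+\bb\ne0$ and assume $0<\epsilon\le1/2$. Matrices are real. The usual real form of a complex system repeats each singular value twice, so it changes all our parameters by constant factors.

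\section{Leverage scores and ridge regression}

Like the earlier algorithms, ours needs an estimate of $\|A^+\|$. We assume that it is known within a factor of two, and scale $A$ so that $1\le\sigma_k\le2$. Put
\[
K=\|A\|_F^2=\Theta(\kappa_F^2),\qquad L=\lceil c\log(K/\epsilon)\rceil,
\]
where $c$ is a sufficiently large constant. The notation $\tO$ hides powers of $L$, and ``w.h.p.'' means with probability $1-e^{-\Omega(L)}$. The sizes and norms of the matrices passed to subroutines, the inverse accuracies $1/\theta$, and the number of calls are bounded by a fixed polynomial in $K,1/\epsilon,L$. Union bounds over these preserve high probability. The running time of a subroutine means its expected time restricted to an event that holds w.h.p. Markov's inequality is applied to the total time at the end.

\begin{lem}[Matrix Chernoff bound \cite{Tropp}]\label{lem:chernoff}
Let $P_1,\dots,P_N$ be independent positive semidefinite $s\times s$ matrices with $\sum_i\E P_i=I$. Suppose that each is deterministic or has norm at most $R$. Then $\Pr[\|\sum_iP_i-I\|>\theta]\le2se^{-\theta^2/(3R)}$ for $0<\theta<1$.
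\end{lem}

Deterministic terms need no norm bound because they can be cut into small pieces.

A \emph{Gaussian sketch} is a matrix $G$ with $L$ columns and independent $N(0,1/L)$ entries. For a fixed $\uu$, the quantity $\|G^T\uu\|^2$ has mean $\|\uu\|^2$ and is w.h.p.\ within a factor of two of it. For a matrix $X$ and $\mu>0$, define
\[
R_\mu(X)=(I+XX^T/\mu)^{-1},\qquad
\tau_i(X,\mu)=X_{i*}(X^TX+\mu I)^{-1}X_{i*}^T=1-R_\mu(X)_{ii}.
\]
The ridge leverage scores $\tau_i(X,\mu)$ sum to $\sum_i\sigma_i(X)^2/(\sigma_i(X)^2+\mu)$.

\begin{lem}[Theorem 29 of \cite{DS}, with $p=1$ and $O(1)$ outlying singular values]\label{lem:DS}
Let $F$ be a stored $a'\times a$ matrix of full column rank. Given $\ff$ and $\zeta\in(0,1)$, one can find, with probability at least $2/3$, a vector $\z$ with $\|F(\z-F^+\ff)\|\le\zeta\|FF^+\ff\|$. The time is $aa'+a\|F\|_*\|F^+\|$, times a factor polylogarithmic in $a'$, $\|F\|\|F^+\|$ and $1/\zeta$.
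\end{lem}

\begin{lem}\label{lem:solve}
Let $X$ be a stored $a\times a'$ matrix and let $\mu\ge1$. Each of the following can be computed w.h.p.\ in time $\tO(a(a+a'+\|X\|_*))$:
\begin{enumerate}
\item[(a)] $R_\mu(X)\uu$, to within $e^{-L^3}\|\uu\|$;
\item[(b)] $(XX^T)^+\uu$, to within $e^{-\Omega(L)}\|\uu\|$, if $\uu$ is in the column space of $X$ and the nonzero singular values of $X$ are at least $1/2$;
\item[(c)] numbers $\hat\tau_i$ with $\tau_i(X,\mu)\le\hat\tau_i\le8\tau_i(X,\mu)+e^{-L}$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), apply Lemma \ref{lem:DS} to $F=[X,\sqrt\mu I]^T$ and $\ff=(0,\sqrt\mu\,\uu)$. Here $F^+\ff=R_\mu(X)\uu$ and $\|F\|_*\|F^+\|\le a+\|X\|_*$. Repeat $L$ times and keep the answer with the smallest residual. For (b), take $L$ terms of $(XX^T)^+\uu=\sum_{s\ge1}R_1(X)^s\uu$. For (c), put $R=R_\mu(X)$ and $P=[I-R,\ RX/\sqrt\mu]$, so that $PP^T=I-R$. Compute $PG$ by (a) for a Gaussian sketch $G$. If its $i$-th row has norm $\beta_i$, take $\hat\tau_i=2(\beta_i+e^{-L})^2$.
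\end{proof}

\begin{lem}\label{lem:super}
If the rows of $B$ are partitioned into blocks $X_1,X_2,\dots$, then $\sum_s\|X_s\|_*^2\le\|B\|_*^2$.
\end{lem}

\begin{proof}
Work on the row space of $B$ and put $P=(B^TB)^{1/2}$. Then $\|X_s\|_*^2\le\|X_sP^{-1/2}\|_F^2\|P^{1/2}\|_F^2=\mathrm{Tr}(X_s^TX_sP^{-1})\,\mathrm{Tr}P$. The right sides sum to $(\mathrm{Tr}P)^2$.
\end{proof}

To \emph{subdivide} a row into $s$ copies is to replace it by $s$ copies scaled by $s^{-1/2}$. This multiplies the matrix on the left by an isometry, so it preserves $B^TB$ and the column leverage scores $\ell_j=B_{*j}^T(BB^T)^+B_{*j}$.

\section{Preliminaries on sampling and query access}

\begin{defn}[\cite{Chia,SM}]\label{def:sq}
Access $Q(\uu)$ to a vector lets us read its entries. Access $SQ(\uu)$ also gives $\|\uu\|$ and independent samples from $\mathcal D_{\uu}(j)=u_j^2/\|\uu\|^2$. For $A\in\mathbb R^{m\times n}$, access $SQ(A)$ consists of $SQ$ access to every row and to the vector of row norms.
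\end{defn}

These operations, real arithmetic, and draws of uniform and Gaussian variables have unit cost. We use neither column norms nor sampling within a column.

The next definition describes rejection sampling in stages. A node $v$ of a binary tree has depth $d(v)$ and children $v+$ and $v-$. A \emph{cut} is a set of nodes that meets every path from the root to a leaf exactly once.

\begin{defn}
Suppose that we have $SQ$ access to the rows of $B$. A \emph{filter tree} for $B$ is a complete binary tree of depth $D<L$ with the following data. A node $v$ of depth $d$ has a set $I_v$ of $\tO(2^{D-d})$ rows and a \emph{test} $h_v(j)\ge0$, defined on column indices and computable in time $\tO(2^{D-d})$. A leaf $v$ also has a number $\alpha_v$ with $h_v(j)\le\alpha_v\|B_{I_v,j}\|^2$ for all $j$. The \emph{rate}, \emph{weight} and \emph{load} of the tree are
\[
q(j)=\min_{\text{cuts }\mathcal C}\sum_{v\in\mathcal C}h_v(j),\qquad
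Z=\sum_{\text{leaves }v}\alpha_v\|B_{I_v}\|_F^2,\qquad
W=Z+\sum_v2^{D-d(v)}\sum_jh_v(j).
\]
\end{defn}

\begin{lem}\label{lem:tree}
A value $q(j)$ can be computed in time $\tO(2^D)$. After $\tO(2^D)$ preprocessing, we can run independent trials of expected time $\tO(W/Z)$, each of which returns $j$ with probability $q(j)/Z$ and returns nothing with the remaining probability.
\end{lem}

\begin{proof}
Put $q_v=h_v$ at the leaves and $q_v=\min\{h_v,\,q_{v+}+q_{v-}\}$ elsewhere. By induction, $q$ is the function at the root. Evaluating all tests in the subtree of $v$ gives $q_v(j)$ in time $\tO(2^{D-d(v)})$.

A trial picks a leaf $v$ with probability $\alpha_v\|B_{I_v}\|_F^2/Z$, a row of $B_{I_v}$ by squared length, and an index $j$ from that row. It passes the leaf with probability $h_v(j)/(\alpha_v\|B_{I_v,j}\|^2)$. It then moves upwards, passing each ancestor $w$ with probability $q_w(j)/(q_{w+}(j)+q_{w-}(j))$, and stops at its first failure. By induction, it passes any given node $w$ while holding $j$ with probability $q_w(j)/Z\le h_w(j)/Z$. Each such passage causes work $\tO(2^{D-d(w)})$ at the parent. Summing over $w$ and $j$ gives the time bound.
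\end{proof}

Several trees can be combined by picking one, for each trial, with probability proportional to its weight. Their rates, weights and loads then add.

\section{The algorithm}

\subsection{Selecting columns}\label{sec:cols}

The central step turns a rough approximation of $BB^T$ into an accurate one. If $X$ consists of rescaled columns of $B$ and $J$ is a set of column indices, let $X^J$ consist of those columns of $X$ that come from $J$.

\begin{prop}\label{prop:cols}
Let $B\ne0$ have $a$ rows, with $SQ$ access to each, and let its nonzero singular values be at least $1/2$. Suppose that we store a matrix $C$ with $\tO(a)$ columns and $\frac14BB^T\preceq CC^T\preceq4BB^T$. For $0<\theta\le1/2$, in time
\[
\tO\Big(\|B\|_*^2+\frac{a^2+\|B\|_F^2+\Phi(B)}{\theta^2}\Big)
\]
we can draw a matrix $X$ of rescaled columns of $B$. W.h.p.\ it has $O(aL^5/\theta^2)$ columns. For each fixed set $J$, w.h.p.
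\[
-\theta BB^T\preceq X^J(X^J)^T-B^J(B^J)^T\preceq\theta BB^T .
\]
\end{prop}

We first construct the filter trees, in three steps. Products with the matrices $R_\mu(\cdot)$ in Steps 2 and 3 are treated as exact, and Appendix \ref{app:inexact} accounts for their errors. Write $F_r=\sum_{i\ge r}\sigma_i(B)^2$.

\medskip\noindent{\bf Step 1: ridge parameters.}
Let $\Lambda$ be the set of powers of two in $[1,L^4\|C\|_F^2]$. For $\lambda\in\Lambda$, compute estimates $\hat\tau_i(\lambda)$ of $\tau_i(C,\lambda)$ by Lemma \ref{lem:solve}(c), and let $\hat s(\lambda)$ be their sum. Since $\sum_i\tau_i(C,\lambda)\ge1/(1+16\lambda)\ge ae^{-L}$, we have $\hat s(\lambda)\le10\sum_i\tau_i(C,\lambda)$. Subdivide row $i$ of both $B$ and $C$ into $1+\lfloor a\sum_\lambda\hat\tau_i(\lambda)/\hat s(\lambda)\rfloor$ copies, keeping the names $B$ and $C$. The hypotheses on the spectra and the desired inequalities are unaffected. There are now at most $aL$ rows, and
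\begin{equation}\label{eq:flat}
\tau_i(C,\lambda)\le\hat s(\lambda)/a\qquad\text{for every row $i$ and every }\lambda\in\Lambda .
\end{equation}

Put $D=\lceil\log_2(aL)\rceil$. For $0\le d\le D$ define
\[
\rho_d=\frac{a2^{-d}}{40L^2},\quad r_d=\lceil\rho_d\rceil,\quad
\lambda_d=\min\{\lambda\in\Lambda:\hat s(\lambda)\le20\rho_d\},\quad
\mu_d=\max_{d'\le d}2^{-d'}\lambda_{d'} .
\]
The minimum exists because $\rho_d\ge1/(80L^3)$, while the largest $\lambda$ has $\hat s(\lambda)\le20/L^4$. Since $\sum_i\tau_i(C,\lambda)\le r_d-1+4F_{r_d}/\lambda$, we have $\lambda_d\le1+8F_{r_d}/\rho_d$. As $F_{r_d}$ is nondecreasing in $d$,
\begin{equation}\label{eq:mu}
1\le\mu_d\le1+320L^2F_{r_d}/a,\qquad\text{and also}\qquad 2^{D-d}\le80L^3r_d .
\end{equation}

\medskip\noindent{\bf Step 2: a random tree with shared rows.}
The root holds all rows. At an internal node $v$, each $i\in I_v$ independently joins a shared set $T_v$ with probability $1/L$, and otherwise receives a uniform sign $s_i$. The children hold $I_{v\pm}=T_v\cup\{i:s_i=\pm1\}$.

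A vector $\y$ indexed by the rows is \emph{split} along the tree, starting from $\y$ at the root. At a node $v$ of depth $d$, put
\begin{equation}\label{eq:split}
\begin{gathered}
\uu=\sum_{i\in I_v\setminus T_v}s_i(\y_v)_i\ee_i,\qquad
\cc=\mathop{\rm argmin}_{\mathrm{supp}(\cc)\subseteq T_v}\big(\|C^T(\uu-\cc)\|^2+\mu_d\|\cc\|^2\big),\\
\y_{v\pm}=\tfrac12\big(\y_v\pm(\uu-\cc)\big).
\end{gathered}
\end{equation}
On $T_v$ the minimizer equals $\mu_d^{-1}R_{\mu_d}(C_{T_v})C_{T_v}C^T\uu$. Thus $\y_v$ is linear in $\y$ and supported on $I_v$, and $\sum_{v\in\mathcal C}\y_v=\y$ for every cut $\mathcal C$. A matrix is split column by column.

\begin{lem}\label{lem:split}
There is an event $\mathcal E$, determined by the tree and holding w.h.p., on which $|I_v|=O(L2^{D-d(v)})$ for all $v$. Writing $\E'[\,\cdot\,]=\E[\,\cdot\,1_{\mathcal E}]$, for every fixed $\y$ and every $d$ we have
\[
\E'\sum_{d(v)=d}\|\y_v\|^2\le2\|\y\|^2,\qquad
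\E'\sum_{d(v)=d}\|C^T\y_v\|^2\le2^{-d}\|C^T\y\|^2+\mu_d\|\y\|^2 .
\]
\end{lem}

The proof is in Appendix \ref{app:split}.

\medskip\noindent{\bf Step 3: the tests.}
Each tree serves one scale $\nu$ of the spectrum, where $\nu$ is a power of two in $[1/16,\,2\|C\|_F^2]$. Put
\[
Y=Y^{(\nu)}=\nu^{-1}R_{L\nu}(C)^LC,
\]
and let $Y_v$ be the matrices obtained by splitting $Y$. For a node of depth $d$, put
\[
\bar\mu_d=\mu_d+2^{-d}\nu,\qquad R_v=R_{\bar\mu_d}(C_{I_v}),\qquad P_v=R_v\,[\,I,\ C_{I_v}/\sqrt{\bar\mu_d}\,],
\]
so that $P_vP_v^T=R_v$. With independent Gaussian sketches $G$ and $G_v$, define
\begin{equation}\label{eq:test}
h_v(j)=\min\big\{2^d\|G^TY_v^TB_{*j}\|^2,\ \ \nu^{-1}\|G_v^TP_v^TB_{I_v,j}\|^2\big\}.
\end{equation}
At a leaf take $\alpha_v=\nu^{-1}\|P_vG_v\|_F^2$.

We store only $Y_vG$ and $P_vG_v$, which have $L$ columns and at most $|I_v|$ nonzero rows. On $\mathcal E$ this is a filter tree. The matrices $Y_vG$ are found by computing $YG$ and splitting it. By Lemma \ref{lem:solve}(a), node $v$ costs $\tO((|I_v|+1)(a+\|B\|_*))$. Hence Steps 1--3 take time $\tO(a^2+\|B\|_*^2)$.

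\begin{lem}\label{lem:rate}
The tree of scale $\nu$ has the following properties.
\begin{enumerate}
\item[(a)] For each fixed $j$, its rate at $j$ is at least $\|Y^TB_{*j}\|^2/(32L)$ with probability at least $1/2$.
\item[(b)] Its load satisfies $\E'W=\tO(a^2+\|B\|_F^2+\Phi(B))$.
\item[(c)] W.h.p.\ its rate, summed over all $j$, is at most $8a$.
\end{enumerate}
Moreover, $\sum_\nu\|(Y^{(\nu)})^TB_{*j}\|^2\ge\ell_j/(16e^2)$ for every $j$.
\end{lem}

The proof is in Appendix \ref{app:rate}.

\begin{proof}[Proof of Proposition \ref{prop:cols}]
Build $L$ independent trees for each of the at most $L$ scales. Let $q$, $Z$ and $W$ be their combined rate, weight and load. By Lemma \ref{lem:rate}, a fixed $j$ satisfies
\begin{equation}\label{eq:cover}
q(j)\ge\frac{\ell_j}{512e^2L}\ge\frac{2\ell_j}{L^2}
\end{equation}
except with probability $L2^{-L}$. Call $j$ \emph{bad} if $q(j)<\ell_j/L^2$. Since $\sum_j\ell_j=\mathrm{rank}(B)\le a$, Markov's inequality gives $\sum_{j\text{ bad}}\ell_j\le e^{-\Omega(L)}$ w.h.p. Fix trees for which this holds. Then $Z\ge\sum_jq(j)\ge1/(2L^2)$.

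Run $N=\lceil ZL^3/\theta^2\rceil\le2ZL^3/\theta^2$ trials. Whenever a trial returns $j$, append the column $\sqrt{Z/(Nq(j))}\,B_{*j}$ to $X$. By Lemma \ref{lem:rate}(c), w.h.p.\ $O(aL^5/\theta^2)$ columns are returned. Reading and scaling them takes $\tO(a^2/\theta^2)$, and the trials take $\tO(W/\theta^2)$. Lemma \ref{lem:rate}(b) now gives the time bound.

The probability that some trial returns a bad index is at most $(N/Z)\sum_{j\text{ bad}}q(j)=e^{-\Omega(L)}$. Conjugate by $(BB^T)^{-1/2}$ on the column space of $B$. A trial returning an index $j\in J$ that is not bad contributes a matrix of norm $Z\ell_j/(Nq(j))\le\theta^2/L$. The expected total of these contributions is the conjugate of $\sum B_{*j}B_{*j}^T$ over those indices. Complete it to the identity by a deterministic term. Lemma \ref{lem:chernoff} shows that the total is w.h.p.\ within $\theta/2$ of its mean. The omitted bad indices account for an error of at most $\sum_{j\text{ bad}}\ell_j\le\theta/2$.
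\end{proof}

The rough approximation can be produced by the proposition itself.

\begin{cor}\label{cor:cols}
Let $B$ be any matrix with $a$ rows, with $SQ$ access to each, and let $0<\theta\le1/2$. In time $\tO((a^2+\|B\|_*^2)/\theta^2)$ we can find a matrix $C$ of $\tO(a/\theta^2)$ rescaled columns of $B$ such that w.h.p.
\[
-\theta(BB^T+I)\preceq CC^T-BB^T\preceq\theta(BB^T+I).
\]
\end{cor}

\begin{proof}
For $\lambda\ge1$ put $B_\lambda=[B/\sqrt\lambda,\ I]$. Its singular values are at least one, so $\Phi(B_\lambda)$, $\|B_\lambda\|_F^2$ and $\|B_\lambda\|_*^2$ are at most $(a+\|B\|_*)^2$. Start with the least power of two $\lambda\ge\max\{1,\|B\|_F^2\}$, for which the identity is a valid rough approximation in Proposition \ref{prop:cols}. An output of accuracy $1/2$ for $B_{2\lambda}$ is a valid rough approximation for $B_\lambda$, so we can halve $\lambda$ until it equals one. In the last call use accuracy $\theta$, let $J$ index the columns of $B$, and return $X^J$.
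\end{proof}

\subsection{Selecting rows}

Let $U$ be an orthonormal basis of the column space of $A$. A \emph{row sampling matrix} is a matrix whose rows are multiples of standard basis vectors.

\begin{prop}\label{prop:rows}
Given $SQ(A)$, in time $\tO(\kappa_*^2)$ we can find a row sampling matrix $S$ that w.h.p.\ has $\tO(k)$ rows and satisfies
\begin{equation}\label{eq:embed}
\tfrac12A^TA\preceq(SA)^TSA\preceq2A^TA .
\end{equation}
For each fixed $\rr$ with $U^T\rr=0$, the vector $U^TS^TS\rr$ agrees w.h.p.\ with a random vector of mean zero and mean squared norm at most $\|\rr\|^2$.
\end{prop}

\begin{proof}
Draw $N_0=\lceil KL\rceil$ rows by squared length, and scale each to squared norm $K/N_0$. Since $\|U_{i*}\|\le\|A_{i*}\|$, Lemma \ref{lem:chernoff} with $R=1/L$ shows that w.h.p.\ $B=SA$ satisfies $0.9A^TA\preceq B^TB\preceq1.1A^TA$.

Put $\theta=L^{-3}$ and $g=L$. While the current matrix $B$ has $N>g$ rows, perform the following round.
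\begin{enumerate}
\item Partition the rows into at most $2N/g$ groups of size at most $g$. For each group $X$, obtain $C$ from Corollary \ref{cor:cols}, and estimate $\tau_i(C,1)$ by Lemma \ref{lem:solve}(c). Call row $i$ \emph{light} if $\hat\tau_i\le25\theta$, and \emph{heavy} otherwise.
\item If more than $N/2$ rows are heavy, double $g$. Otherwise, independently for each light row, delete it or multiply it by $\sqrt2$ with equal probability.
\end{enumerate}
Because $CC^T+I$ lies between $(1\pm\theta)(XX^T+I)$, we have $|\tau_i(C,1)-\tau_i(X,1)|\le2\theta$. So light rows have $\tau_i(X,1)\le27\theta$, and heavy rows have $\tau_i(X,1)>\theta$.

Suppose that (\ref{eq:embed}) holds at the start of a round. The nonzero eigenvalues of $B^TB$ are then at least $1/2$, so a light row satisfies
\[
B_{i*}(B^TB)^+B_{i*}^T\le3\tau_i(B,1)\le3\tau_i(X,1)\le81\theta .
\]
By Lemma \ref{lem:chernoff}, a round of deletions w.h.p.\ changes $B^TB$ by a factor $1\pm1/(10L)$. W.h.p.\ it also removes at least $N/8$ rows. There are therefore at most $L$ rounds in all, and (\ref{eq:embed}) holds throughout by induction.

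A group $X$ has at most $\theta^{-1}\sum_i\tau_i(X,1)\le\theta^{-1}\min\{k,\|X\|_*\}$ heavy rows. When $g$ is doubled, Cauchy--Schwarz and Lemma \ref{lem:super} therefore give
\[
\frac N2\le\frac{2Nk}{g\theta},\qquad \frac N2\le\frac1\theta\sqrt{\frac{2N}g}\,\|B\|_* .
\]
Thus $g=\tO(k)$ and $Ng=\tO(\kappa_*^2)$ after each doubling. Both bounds also hold initially, and $N$ never increases. So the final matrix has $\tO(k)$ rows. By Lemma \ref{lem:super} again, a round costs $\tO(Ng+\sum_X\|X\|_*^2)=\tO(\kappa_*^2)$.

For the last assertion, follow $U^TS^TS\rr$ through the rounds, and freeze it after $L$ rounds or as soon as one of the estimates above fails. After the initial sample it has mean zero and mean squared norm at most $\|\rr\|^2/L$. A round of deletions adds $\sum_{i\text{ light}}\pm(SU)_{i*}^T(S\rr)_i$ with independent uniform signs, and $\|(SU)_{i*}\|^2\le162\theta$ for light rows. The bound $\E\|S\rr\|^2\le\|\rr\|^2$ holds initially and is preserved. So the frozen process is a martingale with mean squared norm at most $(1/L+162\theta L)\|\rr\|^2\le\|\rr\|^2$.
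\end{proof}

\subsection{Solving consistent linear systems}

\begin{thm}\label{thm:main}
Let $A\x=\bb$ be consistent. Given $SQ(A)$, $Q(\bb)$ and $\|A^+\|$ within a factor of two, there is an algorithm that achieves the following with probability at least $0.99$. In time
\[
\tO\big(\kappa_*^2+\Phi/\epsilon^2\big)
\]
it finds an $\tO(k)$-sparse $\y$ such that $\x=A^T\y$ satisfies $\|\x-\x_*\|\le\epsilon\|\x_*\|$, and a number that approximates both $\|\x\|$ and $\|\x_*\|$ to relative error $\epsilon$. Afterwards, an entry of $\x$ takes time $\tO(k)$, and an exact sample from $\mathcal D_{\x}$ takes expected time $\tO(\kappa_F^2)$.
\end{thm}

\begin{proof}
Let $B=SA$ come from Proposition \ref{prop:rows}, with $a=\tO(k)$ rows. It has the row space of $A$, and its singular values are within a factor $\sqrt2$ of those of $A$. In particular $\Phi(B)\le4\Phi$. Apply Corollary \ref{cor:cols} with $\theta=1/6$. The columns of $C$ lie in the column space of $B$, where $BB^T+I\preceq3BB^T$. Hence
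\begin{equation}\label{eq:rough}
\tfrac12BB^T\preceq CC^T\preceq\tfrac32BB^T .
\end{equation}
Apply Proposition \ref{prop:cols} with $\theta=\epsilon/8$ to obtain $X$. Compute $\z=(XX^T)^+S\bb$ by Lemma \ref{lem:solve}(b), and put $\y=S^T\z$. The last computation costs $\tO(k^2/\epsilon^2+k\kappa_*)$, so (\ref{eq:chain}) gives the stated total time.

Let $B=U_B\Sigma V^T$ be the thin singular value decomposition. Then $XX^T=U_B\Sigma H\Sigma U_B^T$ with $\|H-I\|\le\epsilon/8$. Since $S\bb=B\x_*$,
\[
\z=U_B\Sigma^{-1}H^{-1}V^T\x_*,\qquad \x=B^T\z=VH^{-1}V^T\x_* .
\]
As $\x_*=VV^T\x_*$, we get $\|\x-\x_*\|\le(\epsilon/7)\|\x_*\|$ and $\|\z\|=O(\|\x\|)$. The error in Lemma \ref{lem:solve}(b) moves $\x$ by at most $e^{-\Omega(L)}\|B\|^2\|\x_*\|$, so the relative error stays below $\epsilon/6$. The norm estimate is $\sqrt{\y^T\bb}=\sqrt{\x^T\x_*}$. An entry of $\x$ is a sum of $a$ terms.

For sampling we use a simpler filter tree. Subdivide the rows of $B$, and the entries of $\z$ with them, so that there are at most $2a$ rows, each of squared norm at most $\|B\|_F^2/a$. Take $D=\lceil\log_2a\rceil$ and assign each row to an independent uniform leaf. Let $I_v$ be the set of rows below $v$, so that w.h.p.\ $|I_v|=O(L2^{D-d(v)})$. Let $\z_v$ be the restriction of $\z$ to $I_v$, and put
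\[
h_v(j)=2^{d(v)}(\z_v^TB_{*j})^2,\qquad \alpha_v=2^D\|\z_v\|^2 .
\]
Since $h_v\le h_{v+}+h_{v-}$, the rate is exactly $q(j)=x_j^2$. W.h.p.\ the weight is $Z=O(L)\|B\|_F^2\|\z\|^2$. Two distinct rows share a node of depth $d$ with probability $2^{-d}$, so
\[
\E\sum_{d(v)=d}\|B^T\z_v\|^2\le2^{-d}\|\x\|^2+\|\z\|^2\|B\|_F^2/a .
\]
With probability $0.999$ the load is therefore $W=\tO((a+K)\|\x\|^2)$. Repeating the trials of Lemma \ref{lem:tree} until one returns an index gives a sample from $\mathcal D_{\x}$ in expected time $\tO(W/\|\x\|^2)=\tO(\kappa_F^2)$.

Finally, Markov's inequality bounds the construction time with probability $0.999$. The total failure probability is below $0.003$.
\end{proof}

\subsection{Solving inconsistent linear systems}

\begin{thm}\label{thm:ls}
Let $\bb$ be arbitrary, and suppose that we know $\gamma$ with $\|A\x_*-\bb\|\le\gamma\sigma_k\|\x_*\|$. Then the conclusions of Theorem \ref{thm:main} hold with construction time $\tO\big(\kappa_*^2+(\Phi+\gamma^2\kappa_*^2)/\epsilon^2\big)$.
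\end{thm}

\begin{proof}
Increase $L$ by $\lceil c\log(2+\gamma)\rceil$, and put $\rr=\bb-A\x_*$. Run Proposition \ref{prop:rows} independently $T=1+\lceil10^5\gamma^2/\epsilon^2\rceil$ times. Stack the resulting matrices and divide by $\sqrt T$. This gives a matrix $S'$ that w.h.p.\ satisfies (\ref{eq:embed}). With probability $0.998$ we also have $\|U^TS'^TS'\rr\|^2\le1000\|\rr\|^2/T$. The vector $\x'=(S'A)^+S'\bb$ then satisfies
\[
\|\x'-\x_*\|=\|A^+U(U^TS'^TS'U)^{-1}U^TS'^TS'\rr\|\le\frac2{\sigma_k}\|U^TS'^TS'\rr\|\le\frac\epsilon5\|\x_*\| .
\]

Compute $C$ as in (\ref{eq:rough}), and write $C=SA\Pi$, where $\Pi$ selects and rescales $\tO(k)$ columns. Then $\frac12AA^T\preceq A\Pi\Pi^TA^T\preceq\frac32AA^T$. Read the matrix $M=S'A\Pi$. Its nonzero singular values are at least $1/2$, and $\|M\|_*=O(\kappa_*)$. Lemma \ref{lem:solve}(b), applied to $M^T$, gives $\z=(M^TM)^+M^TS'\bb$ in time $\tO(k^2T+k\kappa_*)$.

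The matrices $A\Pi$ and $A$ have the same column space, on which $S'$ is injective. Hence $\bb'=A\Pi\z$ equals $A\x'$. The error in $\z$ keeps $\bb'$ in that column space and moves $A^+\bb'$ by $e^{-\Omega(L)}\|\x'\|$. Now apply Theorem \ref{thm:main} to $\bb'$ with precision $\epsilon/4$. It reads $\tO(k)$ entries of $\bb'$, each at cost $\tO(k)$.
\end{proof}

In terms of the parameter $\eta=\|A\x_*-\bb\|/\|\bb\|$ of \cite{SM}, we may take $\gamma^2=\kappa^2\eta^2/(1-\eta^2)$. For $\eta$ bounded away from one, the time is then $\tO(\kappa_*^2\kappa^2/\epsilon^2)$, against $\tO(\kappa_F^4\kappa^2/\epsilon^2+\eta\kappa_F^2\kappa^6)$ there. The factor $1/\epsilon^2$ on the residual term cannot be dropped in general. When $A$ is a single all-ones column, the task is to estimate the mean of $\bb$ to relative error $\epsilon$, which takes $\Omega(\gamma^2/\epsilon^2)$ queries.

\section{Discussion}

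We now show that each term in Theorem \ref{thm:main} is needed on some inputs, in the model of Definition \ref{def:sq}. In this section $k$ and $K$ are given upper bounds on the rank and on $\kappa_F^2$.

\subsection{The dependence on the rank}

\begin{thm}\label{thm:low1}
There are constants $\epsilon_0>0$ and $k_0$ such that the following holds for all integers $K\ge k\ge k_0$. Suppose that for every consistent system with rank at most $k$ and $\kappa_F^2\le K$, an algorithm provides, with probability $0.99$, query access to a vector $\x$ with $\|\x-\x_*\|\le\epsilon_0\|\x_*\|$. Then its construction and one entry query together use $\Omega(kK)$ input operations in the worst case.
\end{thm}

\begin{proof}
{\em The instance.} Let $t$ be the largest power of two not exceeding $k/9$, let $M=\lfloor K/9\rfloor\ge t$, and let $N$ be a large multiple of $4t$. There are $N$ bulk columns and $t$ output columns. Give the bulk columns labels $(u_j,\phi_j,\psi_j)\in\{1,\dots,t\}\times\{\pm1\}^2$, using each label equally often, in uniformly random order. Call $u_j$ the type of column $j$. Let $\ff_u$ and $\g_u$ have entries $\phi_j\sqrt{t/N}$ and $\psi_j\sqrt{t/N}$ on the columns of type $u$, and zeros elsewhere. These vectors are orthonormal.

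Choose independent uniform signs $z_1,\dots,z_t$. There are $M$ independent bulk rows, each with right-hand side $1$. A bulk row has a uniform type $u$ and is independently \emph{rare} with probability $t/M$. It equals $(z_u\g_u,0)$ if rare, and $(\ff_u,0)$ otherwise. For each $u$ there is also a link row $(\g_u,-H_{*u})$ of type $u$, with right-hand side $0$. Here $H$ is an orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$.

The system is consistent and $\|\x_*\|^2\le3t$. The output part of $\x_*$ is $\sum_uz_uH_{*u}$, summed over the types that have a rare row. In the basis of the vectors $\ff_u,\g_u,H_{*u}$, the matrix $A^TA$ is block diagonal. Its blocks are nonnegative integers and matrices $\left(\begin{smallmatrix}o+1&-1\\-1&1\end{smallmatrix}\right)$ with $o$ a nonnegative integer. Its nonzero eigenvalues are thus at least $1/3$, and the least of them is at most $1$ if some row is rare. So the rank is at most $3t\le k$, we have $\kappa_F^2\le3(M+2t)\le K$, and $\|A^+\|$ is known within a factor of two. Row norms and $\bb$ carry no information.

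{\em Few rare rows are identified.} Suppose that the algorithm uses at most $Q\le Mt/1600$ operations. Up to total variation distance $O(Q^2t/N)$, which is negligible, we may assume the following. A bulk column sampled from a row is new, has the type of that row, and has fresh uniform signs. We say that the row \emph{owns} it. A bulk column first named by the algorithm gets a fresh uniform label and has no owner.

A query to an entry $(i,j)$, where $j$ is a bulk column not owned by $i$, is a \emph{comparison}. It involves row $i$ and the owner of $j$, if there is one. Its answer is nonzero exactly when the types agree. Call a bulk row \emph{matched} if it is involved in a comparison with a nonzero answer.

Fix a bulk row $i$. Condition on all randomness except its type and whether it is rare, recording for its own columns only the signs that row $i$ displays. Consider the run in which every comparison involving $i$ is answered by zero, and suppose that it compares $i$ with $s$ distinct types. The true run agrees with it until $i$ is matched. So $i$ is matched with probability $s/t$, independently of being rare. The expected number of comparisons involving $i$ is at least $\sum_{s'<s}(1-s'/t)\ge s/2$. Each comparison involves at most two rows, so the expected number of matched rare rows is at most
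\[
\frac tM\cdot\frac2t\cdot2Q\le\frac t{400}.
\]

{\em The answer is unpredictable.} Each type has a rare row with probability at least $1-1/e$, and these events are pairwise negatively correlated. By the inequalities of Chebyshev and Markov, with probability $0.99-O(1/t)$ at least $t/4$ types have a rare row but no matched rare row. For such a type $u$, flip $z_u$ together with the signs $\psi_j$ of the columns owned by its rare rows. This preserves the transcript. Hence these $z_u$ are independent and uniform given the transcript, the types, the set of rare rows and the other signs $z_{u'}$.

Query a uniformly random output coordinate. Its true value contains at least $t/4$ independent terms $\pm t^{-1/2}$. So the answer is within $\sqrt{300}\,\epsilon_0$ of it with probability at most $0.01+O(\epsilon_0+t^{-1/2})$. But $\|\x-\x_*\|^2\le3t\epsilon_0^2$ holds with probability $0.99$, which makes this probability at least $0.98$. This is a contradiction for small $\epsilon_0$ and large $k_0$.
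\end{proof}

Together with Theorem \ref{thm:main}, this gives the complexity $\widetilde\Theta(k\kappa_F^2)$ at precision $\epsilon_0$. The case $\kappa_F^2=\Theta(k)$ corresponds to the quartic bound of \cite{CHKO}. Their bound is stronger in two other respects: it applies to drawing a single sample, and it allows sampling within columns.

\subsection{The dependence on the precision}

\begin{thm}\label{thm:low2}
Let $k\ge2$ and $K\ge k^2$ be integers, and let $\epsilon\le1/20$. There is a family of consistent systems of rank $k$ with $\kappa_F^2\le K$, $\Phi=\Theta(K)$ and $\kappa_*^2=\Theta(kK)$ on which estimating $\|\x_*\|$ to relative error $\epsilon$, with probability $0.99$, takes $\Omega(\Phi/\epsilon^2)$ input operations.
\end{thm}

\begin{proof}
We may assume that $\epsilon$ is rational. Put $p_0=k/(2K)\le1/4$, and let $p$ be $p_0$ or $(1+8\epsilon)p_0$. The matrix has $k$ rows and $N$ columns, with $N$ large and suitably divisible. The columns have the form $\pm\sqrt{k/N}\,(\ee_i+s\ee_{i'})$ with $i\ne i'$ and $s=\pm1$. A fraction $p$ of them have $s=1$. For each $s$, all ordered pairs and overall signs occur equally often, and the columns are in random order. Let $\bb$ be the all-ones vector.

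Every row has squared norm $2$. The vector $\bb$ is an eigenvector of $AA^T$ with eigenvalue $4p$, and the other eigenvalues all equal $(2k-4p)/(k-1)\in[2,4]$. Thus $\kappa_F^2=k/(2p)$, $\Phi\le\kappa_F^2+k^2$ and $\kappa_*^2=\Theta(k^2/p)$. Also $\|\x_*\|^2=k/(4p)$, so the estimate distinguishes the two values of $p$.

As in the previous proof, for large $N$ we may treat new columns as independent. Reveal one nonzero entry of each new column for free; for a sampled column, this is the entry in the sampled row. The other nonzero position is uniform among $k-1$ possibilities, and the transcript depends on $s$ only once that position is found. The counting argument above shows that $Q$ operations find it in at most $2Q/(k-1)$ columns in expectation. Each such column adds $O(p_0\epsilon^2)$ to the relative entropy between the two transcripts. Pinsker's inequality gives $Q=\Omega(k/(p_0\epsilon^2))=\Omega(K/\epsilon^2)$.
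\end{proof}

On this family, Theorem \ref{thm:main} is optimal up to logarithms whenever $\epsilon\le k^{-1/2}$.

\section{Outlook}

We lowered the classical construction time from $\kappa_F^4\kappa^2/\epsilon^2$ to $\kappa_*^2+\Phi/\epsilon^2$. Since this is at most $2k\kappa_F^2/\epsilon^2$, a quartic gap from the quantum bound $\kappa_F$ can occur at fixed precision only when $\kappa_F^2$ is close to the rank. We do not know whether $\Phi$ is the best coefficient of $1/\epsilon^2$ for every spectrum. A test case has $k/2$ singular values equal to $\kappa$ and $k/2$ equal to one, and there the query and time complexities may differ. It is also open whether Theorem \ref{thm:low1} survives when sampling within columns is allowed. Finally, we have not optimized the powers of $L$, which would have to be reduced for practical use.

\appendix

\section{Estimation of the split vectors}\label{app:split}

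We prove Lemma \ref{lem:split}. For a fixed node $v$ of depth $d$, the rows belong to $I_v$ independently with probability $p_d=((1+1/L)/2)^d\in[2^{-d},e2^{-d}]$. The scalar Chernoff bound gives $|I_v|=O(L2^{D-d})$ w.h.p.

If $v$ is internal, the rows belong to $T_v$ independently with probability $p=p_d/L\in[2^{-d}/L,\,2^{-d}]$. By (\ref{eq:flat}) and the choice of $\lambda_d$, every row has $\tau_i(C,\lambda_d)\le2^{-d}/(2L^2)\le p/(2L)$. Conjugate by $(C^TC+\lambda_dI)^{-1/2}$ and apply Lemma \ref{lem:chernoff} with $R=1/(2L)$. W.h.p.
\[
p^{-1}C_{T_v}^TC_{T_v}+\lambda_dI\succeq\tfrac12(C^TC+\lambda_dI).
\]
Since $\mu_d\ge p\lambda_d$, this implies
\begin{equation}\label{eq:good}
C_{i*}(C_{T_v}^TC_{T_v}+\mu_dI)^{-1}C_{i*}^T\le\frac2p\,\tau_i(C,\lambda_d)\le\frac1L\qquad\text{for every row }i.
\end{equation}
Let $\mathcal E$ be the event that the size bounds and (\ref{eq:good}) hold at all nodes.

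Condition on all choices made at depths less than $d$, and on the sets $T_v$ of depth $d$. The vectors $\y_v$ of depth $d$ are then fixed, while the signs at that depth are independent and uniform. The minimum value in (\ref{eq:split}) is
\[
\|C^T(\uu-\cc)\|^2+\mu_d\|\cc\|^2=\mu_d\,\uu^TC(C_{T_v}^TC_{T_v}+\mu_dI)^{-1}C^T\uu .
\]
Averaging over the signs removes the off-diagonal terms. If (\ref{eq:good}) holds at $v$, the average is at most $\mu_d\|\y_v\|^2/L$. The vectors $\uu$ and $\cc$ have disjoint supports and $\|\uu\|\le\|\y_v\|$, so the parallelogram law gives
\begin{align*}
\|\y_{v+}\|^2+\|\y_{v-}\|^2&\le\|\y_v\|^2+\tfrac12\|\cc\|^2,\\
\|C^T\y_{v+}\|^2+\|C^T\y_{v-}\|^2&=\tfrac12\|C^T\y_v\|^2+\tfrac12\|C^T(\uu-\cc)\|^2 .
\end{align*}
Let $\beta_d$ and $\beta'_d$ be the expectations of the two sums in the lemma, restricted to the event that (\ref{eq:good}) holds at all depths less than $d$. This event contains $\mathcal E$. We have shown that
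\[
\beta_{d+1}\le\Big(1+\frac1{2L}\Big)\beta_d,\qquad \beta'_{d+1}\le\frac12\beta'_d+\frac{\mu_d}{2L}\beta_d .
\]
As $D<L$, the first inequality gives $\beta_d\le2\|\y\|^2$. As $\mu_d$ is nondecreasing, the second gives $\beta'_d\le2^{-d}\|C^T\y\|^2+2\mu_d\|\y\|^2/L$. \qed

\section{Estimation of the rate and the load}\label{app:rate}

We prove Lemma \ref{lem:rate}. We have $YY^T=w(CC^T)$, where
\[
w(x)=\frac x{\nu^2}\Big(1+\frac x{L\nu}\Big)^{-2L}.
\]
Put $z=x/\nu$. Since $(1+z/L)^L\ge1+z$, we have $w(x)\le1/\nu$ and $xw(x)\le1$ for all $x\ge0$, and $w(x)\le2^{-L}/\nu$ for $x>L\nu$. Also $w(0)=0$. Let $t$ be the number of nonzero eigenvalues of $CC^T$ that are at most $L\nu$. Since $C$ has rank at most $a\le2^L$,
\begin{equation}\label{eq:Y}
\|Y\|^2\le\frac1\nu,\qquad\|C^TY\|\le1,\qquad\|Y\|_F^2\le\frac{t+1}\nu,\qquad\|C^TY\|_F^2\le a .
\end{equation}
For $x\in[\nu/2,\nu]$ we have $xw(x)\ge z^2e^{-2z}\ge1/(4e^2)$. These intervals cover the nonzero spectrum of $CC^T$. Since $B$ and $C$ have the same column space,
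\[
\sum_\nu Y^{(\nu)}(Y^{(\nu)})^T\succeq\frac{(CC^T)^+}{4e^2}\succeq\frac{(BB^T)^+}{16e^2}.
\]
This is the last assertion of the lemma.

\medskip\noindent{\bf Part (a).}
Fix $j$. Choose a unit vector $\g$ with $\g^TY^TB_{*j}=\|Y^TB_{*j}\|$, and put $\y=Y\g$. This vector does not depend on the tree. It satisfies $\|\y\|^2\le1/\nu$ and $\|C^T\y\|\le1$, and its split is $\y_v=Y_v\g$. For a node of depth $d$, Cauchy--Schwarz gives the two bounds
\[
(\y_v^TB_{*j})^2\le\|Y_v^TB_{*j}\|^2,\qquad
(\y_v^TB_{*j})^2\le\Big(\|\y_v\|^2+\frac{\|C^T\y_v\|^2}{\bar\mu_d}\Big)\|P_v^TB_{I_v,j}\|^2 .
\]
In the second, the factor in parentheses is the quadratic form of $R_v^{-1}$ at $\y_v$. W.h.p.\ the Gaussian sketches lose at most a factor of two at every node. Whichever term attains the minimum in (\ref{eq:test}), we then have
\[
(\y_v^TB_{*j})^2\le\pi_vh_v(j),\qquad\text{where}\quad
\pi_v=2^{1-d}+2\nu\Big(\|\y_v\|^2+\frac{\|C^T\y_v\|^2}{\bar\mu_d}\Big).
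\]
By Lemma \ref{lem:split},
\[
\E'\sum_{d(v)=d}\pi_v\le2+4+\frac{2\nu(2^{-d}+\mu_d/\nu)}{\bar\mu_d}=8 .
\]
There are at most $L$ depths, so $\sum_v\pi_v\le32L$ with probability at least $3/4-e^{-\Omega(L)}$. On these events, every cut $\mathcal C$ satisfies
\[
\|Y^TB_{*j}\|^2=\Big(\sum_{v\in\mathcal C}\y_v^TB_{*j}\Big)^2\le\sum_{v\in\mathcal C}\pi_v\sum_{v\in\mathcal C}h_v(j)\le32L\sum_{v\in\mathcal C}h_v(j).
\]

\medskip\noindent{\bf Part (b).}
Given the tree, a leaf has $\E\alpha_v=\mathrm{Tr}(R_v)/\nu\le16|I_v|$, which is $O(L)$ on $\mathcal E$. Each row lies in at most $e$ leaves in expectation. Hence $\E'Z=O(L)\|B\|_F^2$.

Fix a depth $d$ and put $r=r_d\le a$. Let $W_d=2^{D-d}\sum_{d(v)=d}\sum_jh_v(j)$. We bound $W_d$ in two ways, averaging first over the Gaussian sketches. The first term of (\ref{eq:test}), together with $BB^T\preceq4CC^T$, Lemma \ref{lem:split} and (\ref{eq:Y}), gives
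\[
\E'W_d\le4\cdot2^D\,\E'\sum_{d(v)=d}\|C^TY_v\|_F^2=\tO\Big(a^2+\frac{a\mu_d(t+1)}\nu\Big).
\]
For the second term, note that
\[
\sum_j\|P_v^TB_{I_v,j}\|^2=\mathrm{Tr}(R_vB_{I_v}B_{I_v}^T)\le4\,\mathrm{Tr}(R_vC_{I_v}C_{I_v}^T)\le4\bar\mu_d|I_v| .
\]
On $\mathcal E$ the sizes $|I_v|$ at depth $d$ sum to $\tO(a)$. Since $2^{D-d}=\tO(r)$ by (\ref{eq:mu}), we get
\[
\E'W_d=\tO\Big(a^2+\frac{a\mu_dr}\nu\Big).
\]
Take the smaller bound, and use $a\mu_d=\tO(a+F_r)$ and $1/\nu\le16$. This gives
\[
\E'W_d=\tO\Big(a^2+\|B\|_F^2+\frac{F_r\min\{r,t\}}\nu\Big).
\]
Let $k'$ be the rank of $B$. If $r>k'$, then $F_r=0$. Otherwise, the $\min\{r,t\}$ smallest nonzero singular values of $B$ have squares at most $4L\nu$, so
\[
\frac{F_r\min\{r,t\}}\nu\le4L\sum_{i=r}^{k'}\ \sum_{j=k'-r+1}^{k'}\frac{\sigma_i(B)^2}{\sigma_j(B)^2}\le4L\,\Phi(B).
\]
The last step holds because every pair in the sum has $i+j>k'$. Summing over $d$ proves (b).

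\medskip\noindent{\bf Part (c).}
The root alone is a cut. So the total rate is at most $\|B^TYG\|_F^2\le4\|C^TYG\|_F^2$. The matrix $C^TY$ has $\tO(a)$ rows, so w.h.p.\ this is at most $8\|C^TY\|_F^2\le8a$. \qed

\section{Estimation of the error from inexact solves}\label{app:inexact}

Each matrix $Y_vG$ or $P_vG_v$ in Section \ref{sec:cols} is obtained from a Gaussian sketch by $O(L)$ successive linear maps of norm $e^{O(L)}$. By Lemma \ref{lem:solve}(a), w.h.p.\ each map is evaluated with error at most $e^{O(L)-L^3}$ times the norm of its argument. The stored matrices have the correct supports and differ from the exact ones by $e^{O(L^2)-L^3}$. Hence the computed tests $\tilde h_v$ satisfy
\[
\Big|\sqrt{\tilde h_v(j)}-\sqrt{h_v(j)}\Big|\le e^{-L}\|B_{*j}\|\le e^{-L}\|B\|\sqrt{\ell_j}\qquad\text{for all }v,j.
\]
A cut has at most $2^D$ nodes, and there are at most $L^2$ trees. By the triangle inequality, the square root of the combined rate at $j$ changes by at most $e^{-\Omega(L)}\sqrt{\ell_j}$. The spare factor of two in (\ref{eq:cover}) absorbs this change. The bounds on the load and on the total rate at most double, up to a negligible additive term.

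The algorithm defines $\alpha_v$, the acceptance probabilities and the column weights from the stored matrices. Lemma \ref{lem:tree} therefore holds exactly for the computed tests, and the errors introduce no bias into the proof of Proposition \ref{prop:cols}.

\end{document}
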